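# Minimax goodness-of-fit testing in the errors-in-variables model $AX=B$ with unknown error variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a nonlinearity can be detected in a functional errors-in-variables model $AX\approx B$ with $m$ rows, $n$ regressors, and normal errors of unknown variance. For alternatives of Hölder smoothness $s$ and a regular design, the minimax separation rate is $\exp\{-(1+o(1))\sqrt{s\log m/(2n)}\}$. It is faster than every power of $1/\log m$ and slower than every power of $1/m$. We find it up to a power of $\log m$. One test attains it for all $s$, even if the error covariance matrix is completely unknown. The rate is at most $m^{-1/4}$ if the variance is known, or if the errors are independent with any known nonnormal shape.

## 1 Introduction

Let the $m$ rows of a system $AX\approx B$, $X\in\mathbb R^{n\times d}$, be noisy measurements of unknown nonrandom vectors. The total least squares (TLS) method [19] assumes that the true rows obey a linear relation and that the error covariance matrix is known up to a scalar factor. A failure of the relation can then be mistaken for additional measurement error [2]. We determine how large a smooth failure must be for the data to reveal it.

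In [11], Kukush and Tsaregorodtsev test the relation by the mean of the TLS residuals. They find the power against perturbations $g/\sqrt m$ with a fixed function $g$. This power depends on only $d$ linear functionals of $g$, and they propose to increase it by weighting the residuals. Tests that use more information about the errors are constructed in [3, 7, 10, 17], and a deconvolution test aimed at oscillating alternatives is given in [15].

To our knowledge, the distance at which *all* smooth nonlinearities become detectable in this model has not been found. Without errors in $A$, it is $m^{-2s/(4s+n)}$ for $s\ge n/4$ [6]. With normal errors, one expects a power of $1/\log m$. Such rates are minimax for estimating the regression function [4] and for testing a density observed with noise [1]. Even the noise variance, given only that the means are bounded, can be estimated no faster than $\log\log m/\log m$ [9].

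We show that the answer is different. Up to a power of $\log m$, it is
$$
\rho_m=\exp\Big\{-\frac sn\big(t_m-\omega\, t_m^{1/3}\big)\Big\},\qquad t_m=\sqrt{\frac{n\log m}{2s}}. \tag{1.1}
$$
Here $\omega=1.8557\ldots$ is $2^{-1/3}$ times the modulus of the first zero of the Airy function.

The rate comes from a balance of three effects. A nonlinearity of size $\rho$ passes for normal noise if its values reproduce $N$ normal moments, where $\rho^N\approx m^{-1/2}$. A distribution with these moments has mass at most about $e^{-N}$ near its maximum. A smooth function of size $\rho$ stays near its maximum on a set of volume at least about $\rho^{n/s}$. Equating the last two quantities gives the leading term of (1.1).

Several tools are borrowed. Lower bounds by moment matching, and the use of Gauss quadrature for normal mixtures, appear in [12, 20]. The extreme Gauss weight was used by Bernstein as an obstruction to equal-weight quadrature; see [16, Theorem 1.6]. Our statistic is of Neyman's smooth type [13]. One step in the proof of Theorem 11 adapts an argument from [5].

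Section 2 sets up the problem and states the main theorem. Section 3 defines the test, and Section 4 gives its power and the matching lower bound. Other error distributions are treated in Section 5, and Section 6 sums up. Proofs are collected in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and a bar stands for the average over $i=1,\dots,m$. We write $\mathcal P_k$ for the polynomials of degree at most $k$, and $\{x\}$ for the coordinatewise fractional part. The variables $Z$, $Z_n$, $Z_d$ are standard normal in $\mathbb R$, $\mathbb R^n$, $\mathbb R^d$ and independent of everything else. The monic Hermite polynomials $He_j$ satisfy $\mathsf E\,He_j(Z)He_k(Z)=j!\,\delta_{jk}$. The letter $C$ denotes positive constants that depend only on the fixed parameters of the model and may change from line to line.

## 2 Observation model and separation rate

### 2.1 The model

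We observe
$$
a_i=a_i^0+\tilde a_i,\qquad b_i=g(a_i^0)+\tilde b_i,\qquad i=1,\dots,m. \tag{2.1}
$$
The design points $a_i^0\in D:=[-\frac12,\frac12]^n$ are unknown and nonrandom, and $g:D\to\mathbb R^d$ is unknown. The matrices $A^0$ and $B^0$ have rows $a_i^{0\top}$ and $g(a_i^0)^\top$.

Fix $0<\sigma_0<\sigma_1$. The errors $\tilde c_i=(\tilde a_i^\top,\tilde b_i^\top)^\top$ satisfy either the normal TLS assumption or a weaker one:

(i) The $\tilde c_i$ are i.i.d. $N(0,\sigma^2\mathrm I_{n+d})$ with unknown $\sigma\in[\sigma_0,\sigma_1]$.

(ii) The $\tilde c_i$ are i.i.d. $N(0,\Sigma)$ with unknown $\Sigma$, $0<\Sigma\le\sigma_1^2\mathrm I_{n+d}$.

Fix also $0<\lambda<1$ and $s,M>0$. All cubes are parallel to the axes.

(iii) Every cube $I\subset D$ of volume $|I|\ge m^{-1/3}$ contains at least $\lambda m|I|$ design points.

(iv) $\|g\|_s\le M$.

Here $\|g\|_s$ is the Hölder norm. With $k=\lceil s\rceil-1$, it is the largest of the sup-norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$.

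Condition (iii) holds for regular grids when $m$ is large. It also holds, with probability tending to one, for a sample from a density bounded below by some $\lambda'>\lambda$; see fact (F4) in the Appendix.

### 2.2 The testing problem

Measure the misfit of the error-free system by
$$
\Delta^2=\min_X\frac1m\|A^0X-B^0\|^2 .
$$
The hypotheses are
$$
\mathbf H_0:\ g(a)=X^\top a\ \text{ for some }X,\qquad\qquad \mathbf H_1(\delta):\ \Delta\ge\delta .
$$

**Definition 1.** The minimax risk is
$$
R_m(\delta)=\inf_\psi\Big[\sup_{\mathbf H_0}\mathsf E\,\psi+\sup_{\mathbf H_1(\delta)}\mathsf E\,(1-\psi)\Big].
$$
The infimum is over all tests. The suprema are over designs and functions satisfying (iii) and (iv), and over the error laws under consideration.

**Remark 2.** The shape of the error law is left free in [11]. In that generality, the risk need not tend to zero even for a fixed $\delta$.

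To see this, take a small $\tau>0$ and the following independent vectors. Let $\xi$ be uniform on $D$. Let $\xi'$ be symmetric on $D$, with density at least $(1+\lambda)/2$ and covariance matrix $(\frac1{12}-\tau)\mathrm I_n$. Let $\zeta$ be centered normal with covariance matrix $\operatorname{diag}(\mathrm I_n,(\frac{13}{12}-\tau)\mathrm I_d)$. Choose an odd polynomial $g$ with $\mathsf E g(\xi)\xi^\top=0$ and $\mathsf E g(\xi)g(\xi)^\top=\tau\mathrm I_d$. In the sum
$$
(\xi,g(\xi))+(\xi',0)+\zeta,
$$
either of the first two terms can be regarded as the true row. In both cases, the remaining error is symmetric and has all moments and a scalar covariance matrix.

Our main result is the following.

**Theorem 3.** *Assume (iii), (iv), and either (i) or (ii). There is a constant $K$ such that, as $m\to\infty$,*
$$
R_m(\rho_m\log^Km)\to0,\qquad R_m(\rho_m\log^{-K}m)\to1 .
$$

It follows from Theorems 4, 6, and 10 below. The rate (1.1) does not depend on $d$. It is also the same whether one scalar factor or the whole covariance matrix is unknown.

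## 3 Construction of the test

For $p=1,\dots,d$, let $c_{ip}=(a_i^\top,b_i^{(p)})^\top\in\mathbb R^{n+1}$. Under $\mathbf H_0$, some linear form in $c_{ip}$ is exactly standard normal. We check whether such a form exists. Put $J=\lceil\log m\rceil$ and
$$
T_{m,p}(v)=m\sum_{j=1}^J\frac1{j!}\Big(\overline{He_j(v^\top c_{p})}\Big)^2,\qquad
T_m=\sum_{p=1}^d\ \inf_{v\in\mathbb R^{n+1}}T_{m,p}(v). \tag{3.1}
$$
The term $j=1$ is a squared mean residual, as in [11].

**Theorem 4.** *Assume (ii) and $\mathbf H_0$. Then $\mathsf E\,T_m\le dJ$ for every $m\ge3$, every $X$, and every design.*

By Markov's inequality, the following rule has level at most $\alpha$ in finite samples:

$$\text{reject }\mathbf H_0\text{ if and only if }\ T_m>dJ/\alpha .$$

It uses none of $s$, $M$, $\lambda$, $\sigma_0$, $\sigma_1$.

## 4 Power and optimality of the test

### 4.1 Power

The first lemma concerns a variable with nearly normal moments. Such a variable must nearly reach the extreme Gauss node, but it can do so only rarely.

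**Lemma 5.** *Let $q$ be large enough, and let $x$ be the largest zero of $He_q$. Suppose a bounded random variable $Y$ satisfies $|\mathsf E\,He_j(Y)|\le8^{-q}$ for $1\le j\le2q$. Then*
$$
\mathsf P\Big\{Y>x-\frac1{2x}\Big\}>0,\qquad \mathsf P\Big\{|Y|\ge x-\frac1x\Big\}\le32\,x\,e^{-x^2/2}.
$$

**Theorem 6.** *Assume (ii)–(iv). If $K$ is large enough, then $\mathsf P\{T_m>\log^6m\}\to1$ uniformly over $\mathbf H_1(\rho_m\log^Km)$.*

With $\alpha=1/\log m$, this gives the first half of Theorem 3. Under (i), the minimization in (3.1) can be replaced by a TLS fit. Let $\hat x_p$ be the $p$th column of the TLS estimator $\hat X$. Let $\hat v_p$ be the positive multiple of $(-\hat x_p^\top,1)^\top$ with $\overline{(\hat v_p^\top c_p)^2}=1$.

**Corollary 7.** *Assume (i), (iii), and (iv). Reject $\mathbf H_0$ if $\hat X$ does not exist or if $\sum_pT_{m,p}(\hat v_p)>\log^6m$. This test has the power stated in Theorem 6. Under $\mathbf H_0$, its rejection probability tends to zero, provided that $X$ and $\sigma$ are fixed and $m^{-1}A^{0\top}A^0$ has a nonsingular limit.*

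### 4.2 Lower bound

We first build a smooth function whose values have exactly normal moments.

**Lemma 8.** *Let $N=4q$ be large enough, and let $y$ be the largest zero of the Laguerre polynomial $L_q^{(d/2)}$. There exist a smooth $\mathbb Z^n$-periodic function $G:\mathbb R^n\to\mathbb R^d$ and a probability density $f\ge(1+\lambda)/2$ on $[0,1)^n$ such that*
$$
\int P(G(\theta))f(\theta)\,d\theta=\mathsf E\,P(Z_d),\qquad P\in\mathcal P_{N-1},
$$
$$
\sup\|G\|\le C\sqrt N,\qquad\|G\|_s\le N^Ce^{sy/n}.
$$

Next, we make these values look independent of the regressor. Let $\xi_0$ be uniform on $D$.

**Lemma 9.** *There is a constant $C$ such that, for large $m$, some positive integer $\Lambda\le J^C$ has the following property. Let $f$ be a probability density on $[0,1)^n$, and let $0\le\tau\le J^{-C}$. Then there is a random vector $\xi$ in $D$, with density at least $(1-1/J)\inf f$, such that $\{\Lambda\xi\}$ has density $f$ and*
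$$
\mathsf E\big[P(\xi)\,\big|\,\{\Lambda\xi\}\big]=\mathsf E\,P(\xi_0+\sqrt\tau Z_n),\qquad P\in\mathcal P_J. \tag{4.1}
$$

With this design, the function $g(a)=\sqrt\tau\,G(\Lambda a)$ imitates an increase of $\sigma^2$ by $\tau$ in all $n+d$ coordinates.

**Theorem 10.** *Assume (i), (iii), and (iv). If $K$ is large enough, then $R_m(\rho_m\log^{-K}m)\to1$.*

Since (i) is a special case of (ii), this gives the second half of Theorem 3.

## 5 Known variance and nonnormal errors

The slow rate (1.1) requires both normality and an unknown scale. Consider the following condition.

(v) All entries of all $\tilde c_i$ are independent copies of $\sigma e$, where $e$ has a known law with mean 0 and variance 1. Either $\sigma=\sigma_0$ is known, or $\sigma\in[\sigma_0,\sigma_1]$ is unknown.

**Theorem 11.** *Assume (iii)–(v), and let $\delta_m>0$.*

(a) *If $\sigma$ is known or $e$ is not normal, then $R_m(\delta_m)\to0$ whenever $m^{1/4}\delta_m\to\infty$.*

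(b) *If the law of $e$ has a nondegenerate normal convolution factor, then $R_m(\delta_m)\to1$ whenever $m^{1/4}\delta_m\to0$.*

**Remark 12.** Weighted means of residuals miss much larger alternatives than (3.1) does. Under (i), there are alternatives with a random design, at distance $\log^{-K}m$, whose population linear fit is $X=0$ and for which
$$
\|\mathsf E\,b\,w(a)\|=o(m^{-1/2})
$$
uniformly over all weights with $\mathsf E\,w(\sigma_0Z_n)^2\le1$. In particular, this covers each of the exponential weights proposed in [11].

## 6 Conclusion

We found the detection boundary for smooth nonlinearity in the normal functional model $AX\approx B$ with unknown error variance. It lies strictly between the logarithmic rates of deconvolution and the polynomial rates of ordinary regression. An optimal test only checks that the residuals are normal. It complements the test of [11], which detects certain fixed directions at distance $m^{-1/2}$, and the two can be combined by splitting the level.

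The exact power of $\log m$ in Theorem 3 is not determined here. Neither is the exact rate in Theorem 11 for laws without a normal factor.

## Appendix

We use four standard facts.

**(F1)** The largest zeros $x$ of $He_q$ and $y$ of $L_q^{(d/2)}$ satisfy
$$
x^2/2=2q-2\omega(2q)^{1/3}+O(1),\qquad y=4q-2\omega(4q)^{1/3}+O(1).
$$
Moreover, $|L_j^{(d/2)}(u)|\le\binom{j+d/2}{j}e^{u/2}$ for $u\ge0$. See [14, §§18.14, 18.16].

**(F2)** For $P\in\mathcal P_k$ and $r\ge2$, $\|P(Z)\|_{L^r}\le(r-1)^{k/2}\|P(Z)\|_{L^2}$. See [8, Theorem 5.10].

**(F3)** On a fixed cube or ball, $\|\nabla P\|_\infty\le Ck^2\|P\|_\infty$ for $P\in\mathcal P_k$. This is Markov's inequality for polynomials.

**(F4)** For $m$ independent random vectors, the expected largest difference between their empirical law and their average law, over all cubes or over all half-spaces, is at most $Cm^{-1/2}$. This is the Vapnik–Chervonenkis bound [18, Chapters 2.2, 2.3, 2.6]. Its proof by symmetrization does not require identical distributions.

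In the proofs of Theorems 6 and 10, $N$ is a multiple of 4 closest to $t_m+\omega t_m^{1/3}$. Let $x_*$ and $y_*$ be the largest zeros of $He_{N/2}$ and $L_{N/4}^{(d/2)}$. By (F1), both $x_*^2/2$ and $y_*$ equal $t_m-\omega t_m^{1/3}+O(1)$. Since $(s/n)t_m^2=\frac12\log m$, we obtain
$$
e^{-x_*^2/2}\asymp e^{-y_*}\asymp\rho_m^{n/s},\qquad\rho_m^N=m^{-1/2}e^{O(N)},\qquad N\asymp\sqrt{\log m}. \tag{A.1}
$$
The constants $C$ below do not depend on $K$.

**Lemma 13.** *Let $h:D\to\mathbb R$ satisfy $\|h\|_s\le C$, let $H=\max|h|>0$, and let $0<\varepsilon<1$. Then $|h|\ge(1-\varepsilon)H$ on a cube in $D$ of volume at least $C^{-1}\varepsilon^{n/\min(s,1)}H^{n/s}$.*

*Proof.* Take a cube containing a maximum point of $|h|$. For $s\le1$, the Hölder condition gives the claim.

Let $s>1$. On a cube of side $r$ containing a given point, $h$ is within $Cr^s$ of its Taylor polynomial at that point. Applying (F3) to this polynomial gives $\|\nabla h\|_\infty\le C(H+r^s)/r$. With $r\asymp H^{1/s}$, we get $\|\nabla h\|_\infty\le CH^{1-1/s}$. Hence a cube of side $C^{-1}\varepsilon H^{1/s}$ suffices. ∎

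**Lemma 14.** *Let $\upsilon$ be the uniform law on $\Omega$, where $\Omega$ is $D$ or the unit ball of $\mathbb R^d$. There is a constant $\kappa$ with the following property. Let $k\ge2$ and $\delta\le k^{-\kappa}$. Let $\pi$ be a law on $\Omega$ within Wasserstein-1 distance $\delta$ of $\upsilon$. Let $\mathcal L$ be a linear functional on $\mathcal P_k$ with $|\mathcal LP-\upsilon(P)|\le\delta\|P\|_\infty$. Then there is a unique $f\in\mathcal P_k$ such that $\pi(fP)=\mathcal LP$ for all $P\in\mathcal P_k$. It satisfies $\|f-1\|_\infty\le k^\kappa\delta$.*

*Proof.* By (F3), $|P|\ge\frac12\|P\|_\infty$ on a set of $\upsilon$-measure at least $k^{-C}$. Thus $\|P\|_\infty^2\le k^C\upsilon(P^2)$. For large $\kappa$, (F3) also gives
$$
|\pi(P^2)-\upsilon(P^2)|\le\delta k^C\|P\|_\infty^2\le\tfrac12\upsilon(P^2).
$$
Therefore $\|P\|_\infty^2\le k^C\pi(P^2)$, and $\pi(PP')$ is an inner product on $\mathcal P_k$. In this inner product, the functional $\mathcal L-\pi$ has norm at most $k^C\delta$. Its Riesz representative is $f-1$, and its sup-norm is at most $k^C\delta$. ∎

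The next bound is standard; compare [20].

**Lemma 15.** *Let $U,V$ be random vectors such that $\mathsf EV=0$ and both $\mathsf Ee^{\|U\|^2/(2\sigma_0^2)}$ and $\mathsf Ee^{\|V\|^2/(2\sigma_0^2)}$ are finite. Let $P_U,P_V$ be their laws convolved with $N(0,\sigma_0^2\mathrm I)$. Then*
$$
\chi^2(P_U\|P_V)\le e^{\mathsf E\|V\|^2/(2\sigma_0^2)}\sum_\gamma\frac{(\mathsf EU^\gamma-\mathsf EV^\gamma)^2}{\sigma_0^{2|\gamma|}\,\gamma!}, \tag{A.2}
$$
*where the sum is over all multi-indices.*

*Proof.* By scaling, let $\sigma_0=1$. The density of $P_V$ with respect to $N(0,\mathrm I)$ is
$$
\mathsf Ee^{z^\top V-\|V\|^2/2}=\sum_\gamma\frac{\mathsf EV^\gamma}{\gamma!}He_\gamma(z).
$$
It is square integrable, and the same holds for $U$. By Jensen's inequality, the displayed density is at least $e^{-\mathsf E\|V\|^2/2}$. Apply Parseval's identity to the difference of the two densities. ∎

**Proof of Theorem 4.** Let $x_p$ be the $p$th column of $X$. For a suitable positive multiple $v_p$ of $(-x_p^\top,1)^\top$, the variables $v_p^\top c_{ip}$ are i.i.d. standard normal. Hence $\mathsf E\,T_{m,p}(v_p)=J$. ∎

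**Proof of Lemma 5.** Let $x_1,\dots,x_{q-1}$ be the other zeros of $He_q$. Put
$$
\ell(u)=\prod_{j<q}\frac{u-x_j}{x-x_j},\qquad w=\mathsf E\,\ell(Z)^2 .
$$
The polynomial $(u-x)\ell(u)$ is proportional to $He_q$, so $\mathsf E(Z-x)\ell(Z)^2=0$. The equation $He_q''-uHe_q'+qHe_q=0$ gives
$$
\sum_{j<q}\frac1{x-x_j}=\ell'(x)=\frac x2 .
$$
In particular, every $x_j\le x-2/x$. To the right of its zeros, $\ell$ is convex and log-concave. Therefore
$$
\tfrac12\le\ell(u)\le e^{x(u-x)/2}\qquad\text{for }u\ge x-1/x. \tag{A.3}
$$
Discarding the negative part of the integrand and using the upper bound in (A.3), we get
$$
\frac wx=\mathsf E\Big(Z-x+\frac1x\Big)\ell(Z)^2\le e^{-x^2/2}\,\mathsf E(|Z|+1)\le2e^{-x^2/2}. \tag{A.4}
$$

For $P\in\mathcal P_{2q}$, the Hermite expansion and the Cauchy–Schwarz inequality give
$$
|\mathsf EP(Y)-\mathsf EP(Z)|\le2\cdot8^{-q}\|P(Z)\|_{L^2}.
$$
Apply this to $P_1=\ell^2$ and $P_2=(u-x+\frac1{2x})\ell^2$. Their expectations at $Z$ are $w$ and $w/(2x)$. By Hölder's inequality, (F2) with $r=8$, and $x\le C\sqrt q$, both norms are at most $C\sqrt q\,7^qw$. For large $q$, both errors are thus smaller than $w/(2x)$.

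Hence $\mathsf EP_2(Y)>0$, which is the first claim. Also $\mathsf EP_1(Y)\le2w$, so (A.3) gives $\mathsf P\{Y\ge x-1/x\}\le8w$. The same argument applies to $-Y$, and (A.4) gives the second claim. ∎

**Proof of Theorem 6.** Put $\delta_m=\rho_m\log^Km$. Then $\delta_m\to0$ and $\delta_m=m^{-o(1)}$.

(a) The quantity $\Delta^2$ is the sum of the misfits of the $d$ columns of $B^0$. Fix a column $p$ whose misfit is at least $\delta_m^2/d$. For a unit vector $u=(u',u'')\in\mathbb R^n\times\mathbb R$, put
$$
h_u(a)=u'^\top a+u''g^{(p)}(a).
$$
Then $\|h_u\|_s\le C$, and for large $m$,
$$
\overline{h_u(a^0)^2}\ge C^{-1}\delta_m^2 . \tag{A.5}
$$
Indeed, the left-hand side is at least $u''^2\delta_m^2/d$. Also, Lemma 13 and (iii) give $\overline{(u'^\top a^0)^2}\ge C^{-1}\|u'\|^2$. So the left-hand side is at least $C^{-1}$ when $|u''|$ is below a small constant.

(b) Write $c_i=c_{ip}$. For $|\gamma|\le N$, the variance of $\overline{c^\gamma}$ is at most $(CN)^N/m$. There are at most $(N+1)^{n+1}$ such multi-indices. By Chebyshev's inequality, the event
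$$
\max_{|\gamma|\le N}\big|\overline{c^\gamma}-\mathsf E\,\overline{c^\gamma}\big|\le m^{-1/2}N^N \tag{A.6}
$$
has probability tending to one, uniformly over the model. Suppose that (A.6) holds and that $T_{m,p}(v)\le2\log^6m$ for some $v$. It suffices to derive a contradiction for large $m$.

Since $T_{m,p}(0)\ge m/2$, we can write $v=u/\sqrt\theta$ with $\|u\|=1$ and $\theta>0$. The term $j=2$ in (3.1) gives $\theta\le2\,\overline{(u^\top c)^2}\le C$.

For real $\theta$, define polynomials $H_j$ by
$$
e^{tz-\theta t^2/2}=\sum_{j\ge0}H_j(z;\theta)\,t^j/j! .
$$
Then $H_j(z;\theta)=\theta^{j/2}He_j(z/\sqrt\theta)$ for $\theta>0$. For nonrandom $u$ and $\theta$,
$$
\mathsf E\,H_j(u^\top c_i;\theta)=H_j\big(h_u(a_i^0);\tau\big),\qquad\tau:=\theta-u^\top\Sigma u .
$$
For $j\le N$ and $\theta\le C$, the absolute values of the coefficients of the polynomial $c\mapsto H_j(u^\top c;\theta)$ sum to at most $N^{CN}$. Thus (A.6) controls the averages of all these polynomials simultaneously. Together with the bound on $T_{m,p}(v)$ and $N\le J$, this yields
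$$
\big|\overline{H_j(h_u(a^0);\tau)}\big|\le m^{-1/2}N^{CN},\qquad1\le j\le N. \tag{A.7}
$$

(c) The right-hand side of (A.7) is $m^{-1/2+o(1)}$, and $H_2(z;\tau)=z^2-\tau$. By (A.5), therefore, $\tau\ge C^{-1}\delta_m^2$.

Let $Y=h_u(a_i^0)/\sqrt\tau$, where the index $i$ is uniformly distributed. By (A.7) and (A.1), for $1\le j\le N$,
$$
|\mathsf E\,He_j(Y)|\le m^{-1/2}N^{CN}\delta_m^{-N}\le\big(N^C\log^{-K}m\big)^N\le8^{-N/2},
$$
provided that $K$ is large. So Lemma 5 applies with $q=N/2$.

Its first claim gives $\max|h_u|\ge\sqrt\tau\,(x_*-\frac1{2x_*})$. Apply Lemma 13 with $\varepsilon=1/(2x_*^2)$. We get $|h_u|\ge\sqrt\tau\,(x_*-1/x_*)$ on a cube of volume at least $N^{-C}\delta_m^{n/s}$, which exceeds $m^{-1/3}$. Now (iii), the second claim of Lemma 5, and (A.1) imply
$$
\lambda N^{-C}\delta_m^{n/s}\le32\,x_*e^{-x_*^2/2}\le N^C\rho_m^{n/s}.
$$
This is false for large $K$. ∎

**Proof of Corollary 7.** The statistic is at least $T_m$, which gives the claim about power.

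Under $\mathbf H_0$, we have $\hat X-X=O_p(m^{-1/2})$ by [11, Theorem 4]. Hence $\hat v_p-v_p=O_p(m^{-1/2})$, with $v_p$ from the proof of Theorem 4. Also $\max_i\|c_{ip}\|=O_p(\sqrt{\log m})$. So, with probability tending to one,
$$
\max_i|(\hat v_p-v_p)^\top c_{ip}|\le\varepsilon:=m^{-1/2}\log m .
$$
The identity $He_j(z+t)=\sum_l\binom jlt^lHe_{j-l}(z)$ gives
$$
\mathsf E\sup_{|t|\le\varepsilon}|He_j(Z+t)-He_j(Z)|\le\sqrt{j!}\,\big(e^{\varepsilon\sqrt j}-1\big).
$$
Consequently, $T_{m,p}(\hat v_p)^{1/2}\le T_{m,p}(v_p)^{1/2}+O_p(J^{3/2}\log m)$. Thus $T_{m,p}(\hat v_p)=O_p(\log^5m)$. ∎

**Proof of Lemma 8.** Put $\varepsilon=(1-\lambda)/4$. Let $W$ be uniform on the unit ball of $\mathbb R^d$.

(a) We first construct a bump function with the moments of $W$. Put $\delta=\varepsilon N^{-\kappa}$ and $l=\lceil\delta^{-d-2}\rceil$. Split the ball into at most $C\delta^{-d}$ parts of diameter at most $\delta/3$. Round their probabilities up or down to multiples of $l^{-n}$, keeping the total equal to one. Assign to the parts the corresponding numbers of subcubes of $[0,1]^n$ of side $1/l$.

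On each subcube, let $\psi$ be a point of the assigned part multiplied by a smooth cutoff with values in $[0,1]$. The cutoff vanishes near the boundary of the subcube and equals one outside a fraction $\delta/3$ of it. We can choose the cutoffs so that the derivatives of $\psi$ up to order $\lceil s\rceil$ are at most $N^C$.

The law of $\psi$ under Lebesgue measure is within Wasserstein distance $2\delta/3+C\delta^2\le\delta$ of the law of $W$. Lemma 14 provides a polynomial $f_0$, with $f_0\ge1-\varepsilon$ on the ball, such that
$$
\int_{[0,1]^n}P(\psi)f_0(\psi)=\mathsf EP(W),\qquad P\in\mathcal P_N. \tag{A.8}
$$

(b) Let $\Gamma$ have the gamma law with shape $d/2+1$, independently of $W$. Since $\|W\|^2$ has the beta law with parameters $(d/2,1)$, the vector $\sqrt{2\Gamma}\,W$ is standard normal.

Let $y_1<\dots<y_q=y$ and $w_1,\dots,w_q$ be the nodes and weights of the Gauss quadrature for the law of $\Gamma$. For $P\in\mathcal P_{N-1}$, the symmetry of $W$ shows that $\mathsf EP(\sqrt{2u}\,W)$ is a polynomial in $u$ of degree at most $2q-1$. Hence
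$$
\sum_{k=1}^qw_k\,\mathsf EP\big(\sqrt{2y_k}\,W\big)=\mathsf EP(Z_d). \tag{A.9}
$$
The Christoffel formula and (F1) give
$$
w_k^{-1}=\sum_{j<q}\binom{j+d/2}{j}^{-1}L_j^{(d/2)}(y_k)^2\le N^Ce^{y}.
$$

(c) Choose an integer $Q\le N^Ce^{y/n}$ such that $w_kQ^n\ge1/\varepsilon$ for all $k$. Choose integers $n_k$ with $|n_k-w_kQ^n|<1$ and $\sum_kn_k=Q^n$. Divide $[0,1)^n$ into $Q^n$ equal cubes, and give the label $k$ to $n_k$ of them. On a cube with label $k$, set
$$
G(\theta)=\sqrt{2y_k}\,\psi(\{Q\theta\}),\qquad f(\theta)=\frac{w_kQ^n}{n_k}\,f_0\big(\psi(\{Q\theta\})\big).
$$
The periodic extension of $G$ is smooth, and $f\ge(1-\varepsilon)^2\ge(1+\lambda)/2$. The moment identity, including $\int f=1$, follows from (A.8) and (A.9).

Finally, $\|G\|\le\sqrt{2y}\le C\sqrt N$. The derivatives of $G$ of order $j\le\lceil s\rceil$ are at most $N^CQ^j$. Hence $\|G\|_s\le N^CQ^s\le N^Ce^{sy/n}$. ∎

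**Proof of Lemma 9.** Put $\delta=J^{-\kappa-1}$ and $\Lambda=\lceil\sqrt n/\delta\rceil$. For $\theta\in[0,1)^n$, let $\pi_\theta$ be uniform on the $\Lambda^n$ points $a\in[-\frac12,\frac12)^n$ with $\{\Lambda a\}=\theta$. There is one such point in each cell of the grid of mesh $1/\Lambda$. So $\pi_\theta$ is within Wasserstein distance $\delta$ of the uniform law $\upsilon$.

Consider the functional
$$
\mathcal LP=\mathsf EP(\xi_0+\sqrt\tau Z_n)=\sum_{j\ge0}\frac{(\tau/2)^j}{j!}\,\upsilon\big((\nabla^2)^jP\big),\qquad P\in\mathcal P_J .
$$
By (F3), $|\mathcal LP-\upsilon(P)|\le(e^{C\tau J^4}-1)\|P\|_\infty$. This is at most $\delta\|P\|_\infty$ if $\tau\le J^{-\kappa-6}$ and $m$ is large.

Lemma 14 gives $f_\theta\ge1-1/J$ such that $f_\theta\pi_\theta$ is a probability measure representing $\mathcal L$. The polynomial $f_\theta$ solves a nonsingular linear system, so it is measurable in $\theta$. Draw $\theta$ from $f$, and then draw $\xi$ from $f_\theta\pi_\theta$. Then $\{\Lambda\xi\}=\theta$, and (4.1) holds. The density of $\xi$ at $a$ is $f(\theta)f_\theta(a)$ with $\theta=\{\Lambda a\}$. ∎

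**Proof of Theorem 10.** Put $\delta_m=\rho_m\log^{-K}m$ and $\tau=4\delta_m^2$. Take $G,f$ from Lemma 8 and $\Lambda,\xi$ from Lemma 9. The latter applies because $\tau$ is eventually smaller than any fixed power of $1/J$. Let $g(a)=\sqrt\tau\,G(\Lambda a)$. By (A.1),
$$
\|g\|_s\le\sqrt\tau\,\Lambda^sN^Ce^{sy_*/n}\le\log^{C-K}m .
$$
So (iv) holds for large $K$ and $m$.

(a) Consider two models with i.i.d. design points.

- In the first, the design points are copies of $\xi_0$, the regression function is zero, and $\sigma^2=\sigma_0^2+\tau$.
- In the second, they are copies of $\xi$, the regression function is $g$, and $\sigma=\sigma_0$.

By (F4), both designs satisfy (iii) with probability tending to one. In the second model, Lemmas 8 and 9 give
$$
\mathsf E\|g(\xi)\|^2=d\tau,\qquad\mathsf Eg(\xi)\xi^\top=0,\qquad\mathsf E\xi\xi^\top=(\tfrac1{12}+\tau)\mathrm I_n,\qquad\|g\|^2\le CN\tau .
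$$
By Chebyshev's inequality, $\Delta^2/\tau\to d$ in probability. Hence $\mathbf H_1(\delta_m)$ holds with probability tending to one.

In the notation of Lemma 15, one observation has law $P_V$ in the first model and $P_U$ in the second, where
$$
V=(V_1,V_2)=(\xi_0+\sqrt\tau Z_n,\ \sqrt\tau Z_d),\qquad U=(U_1,U_2)=(\xi,\ g(\xi)).
$$
Conditioning on the design, we obtain
$$
R_m(\delta_m)\ge1-\mathrm{TV}\big(P_U^{\otimes m},P_V^{\otimes m}\big)-o(1).
$$
It remains to prove that $\chi^2(P_U\|P_V)=o(1/m)$.

(b) For every random vector $W$, Jensen's inequality and the multinomial formula give
$$
\sum_{|\gamma|=j}\frac{(\mathsf EW^\gamma)^2}{\gamma!}\le\frac{\mathsf E\|W\|^{2j}}{j!}. \tag{A.10}
$$
In (A.2), write $\gamma=(\gamma_1,\gamma_2)$ according to the two blocks. Since $J\ge\log m$ and $\tau\to0$, the terms with $|\gamma_1|>J$ contribute at most
$$
\sum_{j>J}\Big(\frac{C^j}{j!}+(C\tau)^j\Big)=o(1/m).
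$$

Let $|\gamma_1|\le J$. The vector $U_2$ is a function of $\{\Lambda\xi\}$, so (4.1) gives
$$
\mathsf EU^\gamma-\mathsf EV^\gamma=\mathsf EV_1^{\gamma_1}\,\big(\mathsf EU_2^{\gamma_2}-\mathsf EV_2^{\gamma_2}\big).
$$
By Lemma 8, this vanishes for $|\gamma_2|<N$. By (A.10), summation over $\gamma_1$ contributes a factor of at most $\mathsf Ee^{\|V_1\|^2/\sigma_0^2}\le C$. For $j\ge N$, both $\mathsf E\|U_2\|^{2j}/j!$ and $\mathsf E\|V_2\|^{2j}/j!$ are at most $(C\tau)^j$. Using (A.10) and (A.1), we conclude that these terms sum to at most
$$
(C\tau)^N\le m^{-1}\big(C\log^{-2K}m\big)^N=o(1/m).\qquad∎
$$

**Proof of Theorem 11.** (a) For two laws, let $\mathsf d(P,P')$ be the supremum of $|P-P'|$ over half-spaces. Let $P$ be the average law of the observations. Let $P'$ be the average law in any model satisfying $\mathbf H_0$ and (iii)–(v), with parameters $X$ and $\sigma'$. We show that, for large $m$,
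$$
\mathsf d(P,P')\ge\Delta^2/C_0 \tag{A.11}
$$
with some constant $C_0$.

This suffices. Reject $\mathbf H_0$ when the empirical law is at distance greater than $\delta_m^2/(2C_0)$ from the set of all such $P'$. By (F4), both error probabilities tend to zero.

Suppose (A.11) fails. Then $\Delta>0$ and $\mathsf d(P,P')=o(\Delta^2)$ along a sequence with $m\to\infty$. Keeping only a column of largest misfit, we may assume $d=1$. Pass to a subsequence along which $\sigma\to\sigma_*$, $\sigma'\to\sigma_*'$, $X\to X_*$, $g\to g_*$ uniformly, and the two empirical design laws converge weakly. By (iii), both limits have support $D$.

*Step 1: the limit is linear.* This step follows the idea of [5]. Let $\Phi(z,t)$ and $\Psi(z,t)$ be the characteristic functions of the limiting true rows in the two models. They are entire and of exponential type. Let $\phi$ be the characteristic function of $e$. The limits of $P$ and $P'$ coincide, so near the origin,
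$$
\Phi(z,t)\Psi(z,0)=\beta(t)\,\Psi(z,t)\Phi(z,0),\qquad
\beta(t):=\frac{\Phi(0,t)}{\Psi(0,t)}=\frac{\phi(\sigma_*'t)}{\phi(\sigma_*t)} .
$$
The first identity extends to all complex arguments, with $\beta$ meromorphic.

For each complex $t$, the functions $\Phi(\cdot,t)$ and $\Psi(\cdot,t)$ are Fourier transforms of nonzero measures, because the true rows lie on graphs. So there is a $z$ at which all four factors are nonzero. Hence $\beta$ has no zeros or poles, and Hadamard's theorem shows that $\log\beta$ is linear. Its second derivative at zero is $\sigma_*^2-\sigma_*'^2$. Therefore $\sigma_*=\sigma_*'$ and $\Phi=\Psi$. It follows that $h(a):=g(a)-X^\top a$ tends to zero uniformly on $D$.

*Step 2: expansion near the limit.* Put $\eta^2=\overline{h(a^0)^2}\ge\Delta^2$ and $\bar h=\overline{h(a^0)}$. Let $e_0,\dots,e_n$ be independent copies of $e$, and put $W_m=e_0-\sum_{j\ge1}X_je_j$. Then $W_m$ converges in $L^2$ to the corresponding variable $W$ built from $X_*$. For a smooth compactly supported function $F$,
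$$
\big|\overline{\mathsf EF(h(a^0)+\sigma W_m)}-\mathsf EF(\sigma'W_m)\big|\le\|F'\|_{L^1}\,\mathsf d(P,P')=o(\eta^2).
$$
Let $r=|\bar h|+\eta^2+|\sigma'-\sigma|$. Taylor's formula gives
$$
\bar h\,\mathsf EF'(\sigma_*W)+\tfrac12\eta^2\,\mathsf EF''(\sigma_*W)-(\sigma'-\sigma)\,\mathsf E\,WF'(\sigma_*W)=o(r).
$$
Along a further subsequence, $(\bar h,\eta^2/2,\sigma'-\sigma)/r$ tends to a nonzero vector $(k_1,k_2,k_3)$. Thus
$$
k_1\mathsf EF'(\sigma_*W)+k_2\mathsf EF''(\sigma_*W)=k_3\mathsf E\,WF'(\sigma_*W).
$$
By truncation and dominated convergence, this also holds for $F(u)=\exp(\mathrm itu/\sigma_*)$. The characteristic function of $W$ therefore satisfies
$$
k_3\,\phi_W'(t)=(\mathrm ik_1-k_2t/\sigma_*)\,\phi_W(t).
$$
If $k_3=0$, then $k_1=k_2=0$, which is impossible. So $k_3\ne0$, which means that $\sigma$ is unknown and $W$ is normal. By Cramér's theorem, $e$ is normal. This contradicts the assumption and proves (A.11).

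(b) Adding independent noise cannot decrease the minimax risk. So we may assume that the errors are normal with known variance, which we again call $\sigma_0^2$.

Repeat the proof of Theorem 10 with $\tau=0$, $f=1$, and
$$
g(a)=\big(2\delta_m\sin(2\pi\Lambda a^{(1)}),0,\dots,0\big)^\top. \tag{A.12}
$$
Then $\|g\|_s\le\delta_mJ^C\to0$, and $\Delta^2/\delta_m^2\to2$ in probability. For $|\gamma_1|\le J$, the moments of $U$ and $V$ agree when $|\gamma_2|\le1$. Thus (A.2) gives $\chi^2(P_U\|P_V)\le C\delta_m^4+o(1/m)=o(1/m)$. ∎

**Proof of Remark 12.** Use (A.12) and the same random design, with $\sigma=\sigma_0$ and $\delta_m=\log^{-K}m$. Condition (iv) holds for large $K$. The Hermite expansion used for Lemma 15 and the Cauchy–Schwarz inequality give
$$
\|\mathsf E\,b\,w(a)\|^2\le\sum_\gamma\frac{\|\mathsf Eg(\xi)\xi^\gamma\|^2}{\sigma_0^{2|\gamma|}\gamma!}.
$$
By (4.1) and $\mathsf Eg(\xi)=0$, the terms with $|\gamma|\le J$ vanish. The remaining ones sum to at most $\sum_{j>J}C^j/j!=o(1/m)$. ∎
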